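# Swapping Out the Extra Centers: From $(1+\delta)k$ to $k$ in $k$-Means and $k$-Median

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for $k$-means and $k$-median are often designed by first allowing a few more than $k$ centers and then getting rid of the surplus. Li and Svensson (STOC 2013) showed that a constant surplus can be removed with almost no loss in the approximation ratio. Recent work handles a logarithmic surplus for particular ratios. Here we remove a surplus that is linear in $k$. For every $\varepsilon>0$ there is $\delta=\mathrm{poly}(\varepsilon)$ such that any $\alpha$-approximation for general metrics that opens $(1+\delta)k$ centers yields, as a black box, a $(1+\varepsilon)\alpha$-approximation that opens $k$. The same holds in any fixed space, including Euclidean space, for algorithms analyzed against the standard linear program. For arbitrary Euclidean $k$-means algorithms we remove a surplus of $k^{\Omega(\varepsilon^2)}$. Our starting point is the exhaustive search for centers to swap out in the multi-swap algorithm of Beretta, Cohen-Addad, Lattanzi and Parotsidis (NeurIPS 2023). We turn such a search into a clustering instance whose number of centers is governed by the swap size rather than by $k$.

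## 1 Introduction

In $(k,z)$-clustering we are given a set of points in a metric space. We must choose $k$ centers that minimize the sum of the $z$-th powers of the distances from the points to their closest centers. The case $z=1$ is $k$-median and the case $z=2$ is $k$-means.

Much of the difficulty lies in the hard bound on the number of centers. Rounding and primal-dual methods naturally control this number only on average, or up to a small relative error. Li and Svensson [17] proved that an algorithm opening $k+c$ centers can be turned into one opening $k$, with an additive loss of $\varepsilon$ in the ratio and a factor $n^{O(c/\varepsilon)}$ in the running time. This reduction has been used repeatedly since, for instance in [5, 9]. It forces the designer to bring the surplus down to a constant, which Byrka et al. [5] describe as their main obstacle. Other recent algorithms [2, 6, 8] tolerate a surplus of $O(\log n)$, at the price of a second algorithm for stable instances that has its own approximation ratio.

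Removing surplus centers is also the bottleneck of multi-swap local search. Beretta et al. [4] add $p$ centers to a solution and then try every way to swap $p$ centers out, in time $k^{\Theta(p)}$. They ask whether this exhaustive search can be avoided. We consider the regime in which $p$ may be as large as a constant fraction of $k$. It leads to a basic question: is clustering with $(1+o(1))k$ centers any easier to approximate than clustering with $k$?

**Our Contributions.** We show that in general metrics it is not.

- We prove that an instance either has many centers to spare or is a short swap away from being solved. If $m$ is the number of centers that the optimum can give up at the cost of a factor $1+\varepsilon$, then a swap of size $O_\varepsilon(m+1)$ turns an efficiently computable set into a near-optimal solution (Lemma 5).
- We compress the search for this swap into an instance with $O_\varepsilon(m+1)$ centers. This gives a black-box reduction from $k$ to $(1+\delta)k$ centers in general metrics, for every $z$ and every approximation ratio (Theorem 3).
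- We obtain the same conclusion inside any fixed metric space for LP-based algorithms (Theorem 9). In particular, a rounding that opens $k$ centers in expectation, with variance $o(k^2)$, already gives a true approximation (Corollary 10).
- For Euclidean $k$-means we remove a surplus of $k^{\Omega(\varepsilon^2)}$ from an arbitrary algorithm (Theorem 11).

These results are reductions and do not by themselves improve a ratio. They run in polynomial time for fixed $\varepsilon$. We do not obtain the near-linear running time that [4] asks for.

**Additional Related Work.** Bicriteria clustering goes back to Lin and Vitter [18]; see [19] for $k$-means. For metric $k$-median with specified facilities, the optimal ratio $1+2/e$ was recently attained [21], so our theorems are of most interest for the other objectives and spaces.

The analysis of cheap, well-separated clusters comes from the work of Awasthi, Blum and Sheffet [3] on stable instances, which corresponds to $m=0$; see also [10]. Fichtenberger et al. [12] use a trade-off between removable centers and well-separated centers in consistent clustering, where a constant factor may be lost. Lemma 5 is a version of these ideas that loses only $1+\varepsilon$ for every $m$. We also borrow greedy selection by radius [20], random hashing as in color coding [1], ring sampling [7], and the use of averages as candidate centers [4, 15].

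## 2 Preliminaries

**Notation.** Fix $z\ge 1$. An instance consists of a multiset $P$ of $n$ points, a set $F$ of allowed centers, both in a metric space with distance $d$, and an integer $k$. Integer weights stand for multiplicities. The set $F$ is finite and given explicitly, except in *Euclidean $k$-means*, where $z=2$ and $F$ is the whole space. We write
$$\mathrm{cost}(Q,T)=\sum_{x\in Q}d(x,T)^z .$$
Let $\mathrm{OPT}_j$ be the least cost of $P$ with at most $j$ centers, and let $\mathrm{OPT}=\mathrm{OPT}_k$.

An *$(\alpha,s)$-approximation*, for $\alpha\ge1$, is a polynomial-time algorithm that returns at most $k+s$ centers of cost at most $\alpha\,\mathrm{OPT}$. Algorithms may be randomized, with constant success probability. Repetition amplifies this probability.

Constants in $O(\cdot)$ depend only on $z$, and $\varepsilon$ is sufficiently small. We prove ratios $(1+O(\varepsilon))\alpha$ and then rescale $\varepsilon$. Local search gives an $(O(1),0)$-approximation [4, 13, 16]. We may therefore assume that $\alpha=O(1)$, that $k\ge2$, that $\mathrm{OPT}>0$, and that we know a number $V$ with $V\le\mathrm{OPT}=O(V)$.

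The following lemma is Minkowski's inequality. We mostly apply it to $g=d(\cdot,T)$.

**Lemma 1.** *Let $g\ge0$ be $1$-Lipschitz. If every $x\in Q$ is moved to a point $x'$, then $\big(\sum_{x\in Q}g(x)^z\big)^{1/z}$ changes by at most $\big(\sum_{x\in Q}d(x,x')^z\big)^{1/z}$.*

The *slack* of the instance is the largest $m<k$ such that $\mathrm{OPT}_{k-m}\le(1+\varepsilon)\mathrm{OPT}$. Our algorithms try every value of $m$ and return the cheapest solution found with at most $k$ centers. We thus treat $m$ as known, and set
$$M=m+1,\qquad h=\lfloor m/2\rfloor,\qquad \lambda=\frac{\varepsilon V}{101^zM},\qquad p=\big\lceil M\varepsilon^{-2z-3}\big\rceil .$$

A *core* is a nonempty multiset $K_u\subseteq P$ together with a center $u\in F$ that minimizes $\mathrm{cost}(K_u,u)$, subject to the following conditions. With $w_u=|K_u|$ and radius $r_u=(\lambda/w_u)^{1/z}$, we require
$$P\cap\mathrm{ball}(u,r_u)\subseteq K_u\subseteq\mathrm{ball}(u,4r_u)\qquad\text{and}\qquad \mathrm{cost}(K_u,u)\le\varepsilon^{2z}\lambda .$$
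Balls are closed. We identify a core with its center, viewed as a point of weight $w_u$. Two cores are *compatible* if $d(u,v)>9(r_u+r_v)$.

Let $U$ be a family of pairwise compatible cores, and let $R$ be the points of $P$ in none of them. The *collapsed instance* is $\bar P=R\cup U$.

A set of centers $T$ *holds* $u$ if $d(u,T)\le\varepsilon r_u$, and *drops* $u$ otherwise. To *snap* $T$, we replace the center nearest to each held core by that core. A snapped set has the form $(U\setminus Out)\cup In$, where $Out$ is the set of dropped cores and $In\cap U=\emptyset$.

**Lemma 2.** *(a) Snapping does not increase $|T|$ or change the set of dropped cores. It multiplies $d(x,T)$ by at most $1/(1-\varepsilon)$ for every $x\in\bar P$.*

*(b) If $T$ drops $u$, then $w_ud(u,T)^z>\varepsilon^z\lambda\ge\varepsilon^{-z}\mathrm{cost}(K_u,u)$. Moreover, $\mathrm{cost}(K_u,T)$ is within a factor $(1\pm\varepsilon)^z$ of $w_ud(u,T)^z$.*

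*Proof.* The first sentence of (a) follows from compatibility. Suppose that the center $t$ nearest to $x$ moves to $u\ne x$. Then $d(x,u)>r_u$, so $d(x,u)\le d(x,t)+\varepsilon\, d(x,u)$. In (b), the inequalities follow from the definitions, and Lemma 1 then gives the last claim. ∎

## 3 Removing a Linear Surplus

Let $\mathcal A$ be an $(\alpha,\delta k+c)$-approximation for general metrics, where $c$ is a constant. Running $\mathcal A$ with budget $k-m$ fails when $m\ll\delta k$. In that case almost all centers turn out to be cores, and we only have to decide which few cores to drop. We hash the cores into a small number of buckets and glue each bucket into one point. Dropping a bucket will mean dropping one of its members.

**The Algorithm.** We compute the family $U$ of Lemma 5 below. If $m<8(c+1)$, we try all sets $(U\setminus Out)\cup In$ with $|In|,|Out|\le p$.

Otherwise, put each core $u$ in class $\lfloor\log_{1+\varepsilon}w_u\rfloor$. There are $J=O(\varepsilon^{-1}\log n)$ classes. Let $\eta=M/(20p)$ and $\bar b=\lceil p/(\eta J)\rceil$. A *profile* gives each class $i$ a nonnegative multiple $b_i$ of $\bar b$, with
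$$\sum_i b_i\le\min\{2\bar bJ,\;3p/\eta\}.$$
There are at most $\binom{3J}{J}=n^{O(1/\varepsilon)}$ profiles. For each of them we do the following.

1. **Hash.** Send each core of class $i$ independently to a uniformly random one of $b_i$ buckets reserved for that class. All classes with $b_i=0$ share one additional bucket. Let $B$ be the number of nonempty buckets.
2. **Glue.** In the complete graph on $R\cup F$ with edge lengths $d$, contract each bucket to one vertex. Let $d'$ be the shortest-path metric. The *glued instance* has the points $R$ and one point per bucket, whose weight is the largest weight in that bucket. Its allowed centers are the images of $F$.
3. **Solve.** Run $\mathcal A$ on the glued instance with budget $k'=k-h-|U|+B$.
4. **Lift.** Turn the answer into a subset of $F$ using Lemma 6, and snap it.

**Theorem 3.** *For every $z\ge1$ and $\varepsilon\in(0,1)$ there is $\delta=\Omega(\varepsilon^{4z+7})$ with the following property. If $(k,z)$-clustering in general metrics has an $(\alpha,\delta k+c)$-approximation for some constant $c$, then it has a $((1+\varepsilon)\alpha,0)$-approximation.*

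The contrapositive says that every hardness result is robust to a linear surplus.

**Corollary 4.** *Suppose that approximating metric $(k,z)$-clustering within a factor $\rho$ is NP-hard. Then for every $\alpha<\rho$ there is $\delta>0$ such that no $(\alpha,\delta k)$-approximation exists, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

### 3.1 Analysis of the Reduction

The analysis rests on three lemmas. The first holds in every metric space and for Euclidean $k$-means, and we use it again in Section 4.

**Lemma 5.** *We can compute in polynomial time a family $U$ of pairwise compatible cores with $k-|U|\le p/2$ and the following properties, where $\Gamma=\sum_{u\in U}\mathrm{cost}(K_u,u)$.*

*(i) Some snapped set $T^*$ has $|T^*|\le k-m$ and $\mathrm{cost}(\bar P,T^*)+\Gamma\le(1+O(\varepsilon))\mathrm{OPT}$.*

*(ii) Every snapped set $T$ has $\mathrm{cost}(P,T)\le(1+\varepsilon)^z\mathrm{cost}(\bar P,T)+\Gamma$.*

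*(iii) If $T=(U\setminus Out)\cup In$ is snapped, $|T|\le k$ and $\mathrm{cost}(U,T)=O(\mathrm{OPT})$, then $|Out|\le\mathrm{cost}(U,T)/(\varepsilon^z\lambda)\le p/2$ and $|In|\le p$.*

By (i) and (ii), it suffices to find a snapped set $T$ with
$$|T|\le k\qquad\text{and}\qquad\mathrm{cost}(\bar P,T)\le(1+O(\varepsilon))\,\alpha\,\mathrm{cost}(\bar P,T^*)+O(\varepsilon)\,\mathrm{OPT}.\tag{1}$$

**Lemma 6.** *From any solution $T'$ of the glued instance we can compute $T\subseteq F$ with $|T|=|T'|+|U|-B$, such that $\mathrm{cost}(\bar P,T)$ is at most the cost of $T'$.*

**Lemma 7.** *For some profile, with probability at least $2/3$, the glued instance has a solution with at most $k'$ centers and cost at most $(1+\varepsilon)^z\mathrm{cost}(\bar P,T^*)$.*

*Proof of Theorem 3.* If $m<8(c+1)$, then $p$ is a constant. The enumeration takes polynomial time, and it meets $T^*$ by Lemma 5(iii).

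Otherwise, $k'\le p+3p/\eta+1=O(M\varepsilon^{-4z-6})$. With $\delta=\varepsilon^{4z+7}$, the surplus of $\mathcal A$ is at most $M/8+c\le h$. By Lemma 6, the lifted solution has at most $k'+h+|U|-B=k$ centers. Lemmas 7, 6 and 2(a) give (1). ∎

We now prove the three lemmas. We first show that most optimal clusters contain a core.

**Lemma 8.** *We can compute a family $U_0$ of pairwise compatible cores with $k-|U_0|\le O(M\varepsilon^{-2z-1})$.*

*Proof.* For each multiset of the form $P\cap\mathrm{ball}(x,s)$ with $x\in P$, compute a best center and test whether the result is a core. Scan these cores by nondecreasing radius, and keep each one that is compatible with all those kept so far.

Fix an optimal solution with $k$ centers. For a nonempty cluster $C$ with center $o$, let $\rho=(\lambda/|C|)^{1/z}$. Call $C$ *good* if $\mathrm{cost}(C,o)\le\varepsilon^{2z}\lambda$ and every other optimal center is at distance at least $100\rho$ from $o$.

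*Few clusters are not good.* At most $\mathrm{OPT}/(\varepsilon^{2z}\lambda)=O(M\varepsilon^{-2z-1})$ clusters violate the cost condition. Any other cluster that is not good is empty or has another center within distance $100\rho$. By Lemma 1, it can be reassigned to the nearest other center at cost at most $101^z\lambda$.

Suppose there are $3M$ clusters of this second kind. The graph in which each center points to its nearest other center has out-degree one, so it is $3$-colorable. We can therefore delete $M$ of these centers while keeping the centers they point to. The cost rises by at most $101^z\lambda M\le\varepsilon\,\mathrm{OPT}$, which contradicts the maximality of $m$.

*Each good cluster contains a listed core.* Let $x\in C$ be nearest to $o$, so that $d(x,o)\le\varepsilon^2\rho$. Let $K=P\cap\mathrm{ball}(x,3\rho)$. Separation gives $K\subseteq C$, and Markov's inequality gives $|K|\ge|C|/2$. The radius $r$ of $K$ therefore lies in $[\rho,2\rho]$.

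A best center $u$ of $K$ has $\mathrm{cost}(K,u)\le\mathrm{cost}(K,o)\le\varepsilon^{2z}\lambda$. Lemma 1 then gives $d(u,o)\le2\varepsilon^2r$, and hence $d(u,x)\le\rho$. It follows that $P\cap\mathrm{ball}(u,r)\subseteq K\subseteq\mathrm{ball}(u,4r)$.

*Distinct good clusters give distinct kept cores.* The core above is either kept or incompatible with a kept core of no larger radius. In both cases some kept core lies within $18r$ of $u$, hence within $37\rho$ of $o$. Two good clusters cannot share such a core, since $37(\rho+\rho')<100\max\{\rho,\rho'\}$. ∎

*Proof of Lemma 5.* Call $\mathrm{cost}(K_u,u)$ the *inner cost* of $u$. We obtain $U$ from $U_0$ by discarding the $\lceil M\varepsilon^{-2z-2}\rceil$ cores of largest inner cost, or all cores if there are fewer. Then $k-|U|\le O(M\varepsilon^{-2z-2})\le p/2$.

Property (ii) follows from Lemma 2(b). For (iii), each dropped core costs more than $\varepsilon^z\lambda$, and $\mathrm{OPT}/(\varepsilon^z\lambda)=O(M\varepsilon^{-z-1})$. Also, $|In|\le k-|U|+|Out|$.

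For (i), let $S$ be an optimal solution with $k-m$ centers. By Lemma 2(b), $S$ drops $O(M\varepsilon^{-z-1})$ cores of $U_0$. Call a held core *crowded* if $\mathrm{ball}(u,9r_u)$ contains at least two centers of $S$. These balls are disjoint, so the number of held cores plus the number of crowded cores is at most $k$. Hence $O(M\varepsilon^{-2z-1})$ cores are crowded.

We bound the contribution of each kind of core.

- If $u$ is dropped, Lemma 2(b) gives $w_ud(u,S)^z+\mathrm{cost}(K_u,u)\le(1+O(\varepsilon))\mathrm{cost}(K_u,S)$.
- If $u$ is held and not crowded, one center of $S$ serves all of $K_u$. Thus $\mathrm{cost}(K_u,u)\le\mathrm{cost}(K_u,S)$.
- The crowded cores have total inner cost $O(M\varepsilon^{-2z-1})\cdot\varepsilon^{2z}\lambda=O(\mathrm{OPT})$.

In particular, the inner costs in $U_0$ sum to $O(\mathrm{OPT})$. Every core that survives in $U$ therefore has inner cost $O(\varepsilon^{2z+2}\mathrm{OPT}/M)$. So the crowded cores of $U$ contribute only $O(\varepsilon)\mathrm{OPT}$ to $\Gamma$.

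Let $T^*$ be $S$ snapped with respect to $U$. Held cores cost nothing in $\bar P$. Adding the bounds above and using Lemma 2(a), we get
$$\mathrm{cost}(\bar P,T^*)+\Gamma\le(1+O(\varepsilon))\,\mathrm{cost}(P,S)+O(\varepsilon)\,\mathrm{OPT}\le(1+O(\varepsilon))\,\mathrm{OPT}.\qquad∎$$

Gluing creates shortcuts between distant regions. The next proof shows that they give $\mathcal A$ no advantage.

*Proof of Lemma 6.* Fix a shortest-path forest of the contracted graph, rooted at $T'$. For each bucket outside $T'$, the edge to its parent comes from an original edge that leaves one member of the bucket. Call this member the *exit* of the bucket. Let $T$ consist of the centers of $T'$ that are not buckets, together with all cores that are not exits. Its size is as claimed.

We show that $d(x,T)\le d'(x,T')$ for all $x\in R\cup F$, by induction on the depth of the image of $x$. If this image is a root, or if $x$ is a core that is not an exit, then $x\in T$. Otherwise the parent edge comes from an original edge $(x,y)$, and
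$$d(x,T)\le d(x,y)+d(y,T)\le d(x,y)+d'(y,T')=d'(x,T').$$
In each bucket only the exit can have positive cost, and its weight is at most the weight of the bucket. ∎

*Proof of Lemma 7.* Write $T^*=(U\setminus Out)\cup In$, and let $Out_i$ be the dropped cores of class $i$. Put
$$s_i=\frac{\mathrm{cost}(Out_i,T^*)}{\varepsilon^z\lambda}\ge|Out_i|,\qquad b_i=\bar b\,\Big\lceil \frac{s_i}{\eta\bar b}\Big\rceil .$$
By Lemma 5(iii), $\sum_is_i\le p$. At most $\min\{J,p\}$ of the $s_i$ are nonzero, so $\sum_ib_i\le p/\eta+\bar b\min\{J,p\}$. Hence $(b_i)$ is a profile, and $s_i\le\eta b_i$ for all $i$.

A held core is a *backup* if it is the nearest center of $T^*$ to some dropped core, with ties fixed in advance. A dropped core is *spoiled* if it shares its bucket with a backup or with another dropped core. Let $T'$ consist of $In$ and all buckets that contain no unspoiled dropped core.

*Size.* There are at most $p$ dropped cores and backups in total. In expectation, each of them shares its bucket with at most $\eta$ other dropped cores. The expected number of spoiled cores is thus at most $p\eta=M/20$. With probability at least $4/5$ it is at most $M/4\le m-h$. In that case
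$$|T'|\le|In|+B-|Out|+m-h=|T^*|-|U|+B+m-h\le k'.$$

*Cost of the buckets.* Every bucket that contains a backup belongs to $T'$. So an unspoiled dropped core $u$ satisfies $d'(u,T')\le d(u,T^*)$, and its bucket has weight at most $(1+\varepsilon)w_u$. All other buckets are centers. The buckets therefore cost at most $(1+\varepsilon)\mathrm{cost}(U,T^*)$.

*Cost of $R$.* Let $x\in R$, and let $v$ be its nearest center in $T^*$. If $v$ is a core that shares its bucket with an unspoiled dropped core $u$, set $\Delta_x=d(u,T^*)$. Otherwise set $\Delta_x=0$. Then $d'(x,T')\le d(x,v)+\Delta_x$. If $v$ is a core of class $i$ with $b_i>0$, then
$$\mathbb E[\Delta_x^z]\le\frac1{b_i}\sum_{u\in Out_i}d(u,T^*)^z\le\frac{(1+\varepsilon)s_i\varepsilon^z\lambda}{b_iw_v}\le2\eta\,\varepsilon^zr_v^z\le2\eta\,\varepsilon^zd(x,v)^z .$$
In all other cases $\Delta_x=0$. Since $2\eta\le1/10$, Markov's inequality gives $\sum_x\Delta_x^z\le\varepsilon^z\mathrm{cost}(R,T^*)$ with probability at least $9/10$. By Minkowski's inequality, $R$ then costs at most $(1+\varepsilon)^z\mathrm{cost}(R,T^*)$. ∎

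## 4 Removing the Surplus in Euclidean Space

A glued Euclidean instance need not be Euclidean. Theorem 3 therefore does not apply to algorithms that exploit geometry. In this section we give two reductions that never leave the original space.

The *standard LP* minimizes $\sum_{j\in P,\,i\in F}d(i,j)^zx_{ij}$ subject to $\sum_ix_{ij}=1$, $0\le x_{ij}\le y_i$ and $\sum_iy_i\le k$. An $(\alpha,s)$-approximation is *LP-based* if it picks its centers from $F$ and its cost is at most $\alpha$ times the value of this LP.

**Theorem 9.** *For every $z\ge1$ and every sufficiently small $\varepsilon>0$ there is $\delta=\varepsilon^{O(1)}$ with the following property. Let $X$ be any metric space. If finite instances in $X$ have an LP-based $(\alpha,\delta k+c)$-approximation for some constant $c$, then they have a $((1+\varepsilon)\alpha,0)$-approximation.*

This covers Euclidean $k$-means, where we may restrict $F$ to averages of $\lceil1/\varepsilon\rceil$ input points (Lemma 13).

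**Corollary 10.** *Suppose that, for instances in $X$, a polynomial-time rounding opens at most $k$ centers of $F$ in expectation, at expected cost at most $\alpha$ times the LP value. Suppose also that the variance of the number of centers is bounded by a function $v(k)=o(k^2)$. Then there is a $((1+\varepsilon)\alpha,0)$-approximation for every $\varepsilon>0$.*

*Proof.* By Markov's inequality, the cost is at most $(1+\varepsilon)\alpha$ times the LP value with probability at least $\varepsilon/2$. By Chebyshev's inequality, with probability at least $1-\varepsilon^2$ the surplus is at most $\sqrt{v(k)}/\varepsilon\le\delta k+c$, for a suitable constant $c$. Apply Theorem 9. ∎

With no assumption on how the algorithm works, we can still remove a polynomial surplus.

**Theorem 11.** *For every $\varepsilon\in(0,1)$ there is $\gamma=\Omega(\varepsilon^2)$ with the following property. If Euclidean $k$-means has an $(\alpha,k^\gamma)$-approximation, then it has a $((1+\varepsilon)\alpha,0)$-approximation.*

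**Deleting instead of gluing.** Both reductions delete most cores, run the given algorithm on what remains, and then open the deleted cores. A core can matter because it serves points of $R$. We limit the number of such cores by replacing $R$ with a small sample. A core can also matter because it should be swapped out, and here the two proofs differ.

**Finding the cores to swap out.** For Theorem 9, we solve the LP and keep each core with probability proportional to the extent to which it is closed. For Theorem 11, we keep a stock of cheap pairs of cores. A cluster that absorbs many other cores can be replaced by merges of these pairs. A cluster that absorbs few is described by an average of a few points, and the sunflower lemma leaves few choices for each description. The proofs are in the supplementary material.

## Conclusion and Future Directions

We showed that a small linear surplus of centers gives no real advantage in general metrics, and none to LP-based algorithms in any space. The main question we leave open is whether Theorem 11 extends to a surplus of $\delta k$. It would also be interesting to drop the variance condition from Corollary 10, and to make the reductions run in near-linear time.

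# Supplementary Material

## Proofs from Section 4

We keep $U$, $R$, $\bar P$ and $T^*$ from Lemma 5. In both theorems the goal is to find a snapped set satisfying (1).

Compute a constant-factor solution for $\bar P$ with $k$ centers, snap it, and add all of $U$. Call the result $A$. By Lemma 5, $\mathrm{cost}(R,A)=O(V)$ and $|A\setminus U|\le p$.

We begin with a sampling lemma. It is important that the sample size is linear in $L$, with no factor $\log n$. For a weighted set $Q$, write $g^z(Q)$ for the weighted sum of $g(x)^z$ over $Q$.

**Lemma 12.** *Given $L\ge p$, we can sample an integer-weighted set $R'$ of points of $R$ with the following property. Fix any family of at most $e^L$ nonnegative $1$-Lipschitz functions. With probability at least $1-2\varepsilon^2$, the set $R'$ has at most $L\varepsilon^{-O(1)}$ points and every $g$ in the family satisfies*
$$|g^z(R')-g^z(R)|\le O(\varepsilon)\big(g^z(\bar P)+V\big).$$

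*Proof.* Let $R_a$ be the points of $R$ whose nearest center in $A$ is $a$. Put $n_a=w_a$ if $a\in U$, and $n_a=|R_a|$ otherwise. Let
$$\theta=\varepsilon^zV/p\le\lambda,\qquad\tau=\varepsilon^{z+3}V/L\le\varepsilon\theta .$$

*The sample.* A point $x\in R_a$ is *close* if $d(x,a)^z\le\theta/n_a$. No point is close when $a\in U$. We replace the close points of $R_a$ by one of them, carrying their total weight.

The other points of $R_a$ form rings, where ring $\ell$ has $2^{\ell-1}<d(x,a)^z\le2^\ell$. Let $b=\max\{1,\lfloor\tau/2^\ell\rfloor\}$. Cut the ring into blocks of size $b$ and at most one smaller block. Independently, select each block with probability equal to its size divided by $b$. From each selected block, add a uniformly random point to $R'$ with weight $b$.

Since $1/b\le2^{\ell+1}/\tau$, the expected number of points is at most $p+4\,\mathrm{cost}(R,A)/\tau$. Markov's inequality gives the size bound with probability $1-\varepsilon^2$.

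*The error.* Fix $g$ and put $G=g^z(\bar P)+V$. By Lemma 1, $\sum_an_ag(a)^z=O(G)$. The $z$-th powers of the distances moved by close points sum to at most $2^z\theta p=2^z\varepsilon^zV$. By Lemma 1, this causes an error of $O(\varepsilon)G$. Rings with $b=1$ are kept exactly. In all other rings $b\,2^\ell\le\tau$, and there are two cases.

Suppose first that $g(a)^z\ge2^\ell/\varepsilon^z$. Then $g$ is within a factor $1\pm\varepsilon$ of $g(a)$ on the ring, so every full block has relative error $O(\varepsilon)$. The smaller block has error $O(b)\,g(a)^z$. Nonempty rings have $2^\ell>\theta/n_a$, so these values of $b$ sum to at most $2\tau n_a/\theta\le2\varepsilon n_a$. The total error in this case is always $O(\varepsilon)G$.

Suppose instead that $g(a)^z<2^\ell/\varepsilon^z$. The blocks of such rings give independent unbiased estimates, each in $[0,O(\tau/\varepsilon^z)]$, with total mean at most $G$. By the Chernoff–Hoeffding bound [14], their total error exceeds $\varepsilon G$ with probability at most
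$$2\exp\big(-\Omega(\varepsilon^{z+2}G/\tau)\big)\le2\exp\big(-\Omega(L/\varepsilon)\big).$$
A union bound over the family completes the proof. ∎

We write $P'=R'\cup U$. The proof also shows that $R'$ has total weight $O(n)$. All points of $P'$ belong to $\bar P$, so Lemma 2(a) applies to them. From now on, $|R'|$ is the number of weighted points in $R'$.

### LP-based algorithms

*Proof of Theorem 9.* As in Theorem 3, we may assume $m\ge8(c+1)$.

**Solving the LP.** Solve the standard LP for $\bar P$ with budget $k-m$ and the following additional constraints, where $e_u=\sum_{i\ne u}x_{iu}$ for $u\in U$:
$$y_u=1-e_u,\qquad\sum_{u\in U}e_u\le p,\qquad\sum_{i\notin U}y_i\le p,\qquad\sum_{u\in U}x_{iu}\le p\,y_i\quad(i\notin U).$$
By Lemma 5(iii), $T^*$ is feasible. Hence the optimum $(x,y)$ has value $\Lambda\le\mathrm{cost}(\bar P,T^*)$.

Let $g_0(v)^z$ be the least cost of fractionally assigning a point $v$ to the openings $y$. The function $g_0$ is $1$-Lipschitz by Minkowski's inequality. Each $j\in R$ pays exactly $g_0(j)^z$, and $g_0^z(\bar P)\le\Lambda$.

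**Thinning.** Let $\kappa=\varepsilon^{-C}$ for a large constant $C$. All choices below are made independently.

1. Keep each $i\in F\setminus U$ with probability $\min\{1,\kappa y_i\}$. If $i$ is kept, divide $y_i$ and all $x_{ij}$ by this probability. Otherwise set them to zero. Let $F_1$ be the kept centers, and let $e'_u$ be the new value of $e_u$.
2. Keep each $u\in U$ with probability $\min\{1,\kappa e'_u\}$. If $u$ is kept, divide all $x_{iu}$ with $i\neq u$ by this probability. Otherwise set them to zero. Let $U_1$ be the kept cores.

Denote the resulting values by $\hat x,\hat y,\hat e$. Both steps preserve expectations. Every $i\in F_1$ has $\hat y_i\ge1/\kappa$, and every value increased in step 2 is at most $1/\kappa$. So $\hat x_{ij}\le\hat y_i$ for all $i\notin U$. With probability at least $1-2\varepsilon^2$, both $F_1$ and $U_1$ have size at most $\kappa p/\varepsilon^2$.

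**Sampling.** Draw $R'$ from Lemma 12, independently of the thinning. We use the family consisting of $g_0$, $d(\cdot,A)$, and all functions $d(\cdot,T)$ where
$$T=(U\setminus Out)\cup In,\qquad Out\subseteq U_1,\quad In\subseteq F_1\cup(A\setminus U),\quad|In|,|Out|\le p.\tag{2}$$
When the size bounds hold, $L=O(p\log(\kappa/\varepsilon))$ suffices.

**Repairing.** We turn $(\hat x,\hat y)$ into a fractional solution for $P'$. Each core $u$ assigns $\max\{0,1-\hat e_u\}$ to itself and receives the opening
$$\hat y_u=\max\Big\{0,\;1-\hat e_u,\;\max_{j\in P',\,j\ne u}\hat x_{uj}\Big\}.$$
If some $j\in R'$ has total assignment below $1$, we send the deficit to its nearest center in $A$ and raise that opening by the same amount. Assignments exceeding $1$ are trimmed.

We bound the total opening, for a fixed $R'$. It has three parts.

- *The sum $\sum_{i\notin U}\hat y_i+\sum_u(1-\hat e_u)$ before the repairs.* Its mean is at most $k-m$. By the additional constraints, its variance is at most
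$$\sum_{i\notin U:\,y_i>0}\frac{(y_i-\sum_ux_{iu})^2}{\kappa y_i}+\sum_u\frac{e_u}{\kappa}\le\frac{3p^2}{\kappa}.$$
- *The deficits.* The total assignment of $j\in R'$ has mean $1$ and variance at most $1/\kappa$. Its expected deficit is thus at most $\kappa^{-1/2}$.
- *The excesses $\hat y_u-(1-\hat e_u)$.* Let $\xi_u\le1-e_u$ be the largest original value $x_{uj}$ over $j\in P'\setminus\{u\}$. The excess is at most the positive part of $\max\{\xi_u,1/\kappa\}-1+\hat e_u$, and $\mathrm{Var}(\hat e_u)\le2e_u/\kappa$. At most $8p+4|R'|$ cores have $e_u\ge1/4$ or $\xi_u\ge1/4$. For these, the excess is at most $|\hat e_u-e_u|+1/\kappa$, which has mean $O(\kappa^{-1/2})$. For the others, it is at most $\max\{0,\hat e_u-e_u-1/2\}\le(\hat e_u-e_u)^2$, and these means sum to at most $2p/\kappa$.

The expected amount by which the total opening exceeds $k-m$ is therefore $O((p+|R'|)/\sqrt\kappa)$. When $R'$ meets its size bound, $|R'|\le M\varepsilon^{-O(1)}\log\kappa$, so this is at most $\varepsilon^2M/4$ once $C$ is large. With probability at least $1-\varepsilon^2$, the total opening is then at most $k-m+M/4\le k-h$.

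Next we bound the cost. Suppose that $R'$ is accurate for $g_0$ and $d(\cdot,A)$, an event that does not depend on the thinning. The expected cost of the repaired solution is then at most $\Lambda+O(\varepsilon)V+O(V/\sqrt\kappa)$. By Markov's inequality, the cost is at most $\Lambda+O(\varepsilon)V$ with probability at least $\varepsilon/2$. All other bad events, including inaccuracy for some set (2), have total probability $O(\varepsilon^2)$. So everything we need holds together with probability $\Omega(\varepsilon)$.

**Deleting cores.** Every core outside $U_1$ is fully open. Each point of $R'\cup U_1$ moves all its assignment to such cores onto the nearest one, which does not raise the cost. Let $U_2$ be the set of these nearest cores, and let $U_3=U\setminus(U_1\cup U_2)$.

Form the instance with points $R'\cup U_1\cup U_2$, where the weights in $U_2$ are multiplied by $p$. Its allowed centers are $F_1\cup(A\setminus U)\cup U_1\cup U_2$, and its budget is
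$$k'=k-h-|U_3|\le p+|U_1|+|U_2|\le M\varepsilon^{-O(1)}.$$
This instance lies in $X$. Its LP value is at most $\Lambda+O(\varepsilon)V$, because the cores of $U_2$ serve themselves at no cost.

Run the given algorithm on this instance. For a suitable $\delta=\varepsilon^{O(1)}$, its surplus is at most $M/8+c\le h$. Add $U_3$ to its answer and snap. The resulting set $T$ has at most $k$ centers, and its cost on $P'$ is at most $(1+O(\varepsilon))\alpha\Lambda+O(\varepsilon)V$, even with the increased weights.

Dropping a core of $U_2$ would cost more than $p\,\varepsilon^z\lambda=\Omega(V/\varepsilon)$. So $T$ drops only cores of $U_1$. By Lemma 5(iii), $T$ has the form (2). Lemma 12 now transfers the cost bound from $P'$ to $\bar P$, which gives (1). ∎

### Arbitrary Euclidean algorithms

From now on $z=2$ and $F$ is the whole Euclidean space. For a weighted set $C$, let $w(C)$ be its weight, $\mu(C)$ its mean, and $\sigma(C)=\mathrm{cost}(C,\mu(C))$. We use the identity
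$$\mathrm{cost}(C,v)=\sigma(C)+w(C)\,\|v-\mu(C)\|^2 .$$
A *$t$-average* of $C$ is the mean of $t$ points of $C$, with repetitions allowed.

**Lemma 13** ([15]). *Every nonempty weighted set $C$ has a $t$-average $\nu$ with $w(C)\|\nu-\mu(C)\|^2\le\sigma(C)/t$.*

*Proof.* Equality holds in expectation for $t$ independent samples drawn in proportion to weight. ∎

We also use the sunflower lemma [11]: among more than $s!\,(q-1)^s$ distinct sets of size $s$, there are $q$ whose pairwise intersections all coincide. The standard proof finds them in polynomial time. Set $t=\lceil\varepsilon^{-2}\rceil$.

**Lemma 14.** *Let $N\ge\max\{|R'|+2p,\ \log n,\ t\}$ be an integer. We can compute in polynomial time a set $U'\subseteq U$ of size $N^{O(t)}$ with the following property. The instance $R'\cup U'$ has a solution with at most $k'=k-m-|U\setminus U'|$ centers and cost at most $(1+O(\varepsilon))\,\mathrm{cost}(P',T^*)$.*

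*Proof.* If $|U|\le4N$, take $U'=U$. Otherwise we build $U'$ in two stages.

*Cheap pairs.* Pick $2N$ disjoint pairs of cores greedily, each time minimizing $\sigma(\{u,v\})$ among the unpicked cores. Let $U_1$ be the picked cores, let $\pi$ be the value of the last pair, and put $W=R'\cup U_1$. Any set $Q$ of $s\ge1$ cores outside $U_1$ satisfies
$$\sigma(Q)=\sum_{\{u,v\}\subseteq Q}\frac{w_u+w_v}{w(Q)}\,\sigma(\{u,v\})\ge(s-1)\pi.\tag{3}$$

*Representatives.* A *type* is a triple $(\nu,\omega,s)$. Here $\nu$ is a $t$-average of $W$, the weight $\omega$ is zero or a power of $1+\varepsilon$ between $1$ and $w(W)$, and $1\le s\le t$. The *price* of an $s$-subset $Q\subseteq U\setminus U_1$ is the value of $\sigma$ on $Q$ together with the point $\nu$ of weight $\omega$.

For each type, start from all $s$-subsets. While more than $s!\,(N+1)^s$ remain, find a sunflower of $N+2$ sets and delete its most expensive set. Suppose a deleted set avoids some collection of at most $N$ cores. Then one of the other $N+1$ sets in the sunflower avoids it too, and its price is no larger. By induction, a set that avoids the collection and has no larger price survives to the end.

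Let $U'$ consist of $U_1$ and the cores in all surviving sets. Then $|U'|\le N^{O(t)}$.

*Modifying the solution.* The set $T^*$ partitions $P'$ into at most $k-m$ parts. Call a part *trivial* if it is a single core. A nontrivial part contains at most one held core, and it contains a dropped core or a point of $R'$. So at most $|R'|+2p\le N$ cores lie in nontrivial parts. In particular, at least $N$ cheap pairs consist of two trivial parts.

For a nontrivial part $C$, write $C_0=C\cap W$, $C_1=C\setminus W$ and $s=|C_1|$.

We first treat the parts with $s>t$. Make each core of $C_1$ a trivial part, and merge $s$ cheap pairs that still consist of trivial parts. There are enough such pairs, and the number of parts does not increase. The cost $\sigma(C)\ge\sigma(C_0)+\sigma(C_1)$ is replaced by at most $\sigma(C_0)+s\pi$. By (3), this loses a factor of at most $1+1/t$.

We then treat the parts with $1\le s\le t$, one at a time. Choose $\nu$ for $C_0$ by Lemma 13, and choose $\omega$ within a factor $1+\varepsilon$ of $w(C_0)$. If $C_0$ is empty, take $\omega=0$. The set $C_1$ avoids the cores of $U\setminus U_1$ that lie in other nontrivial parts, and there are at most $N$ of these. Hence some surviving set $Q$ of this type avoids them too, at no larger price. Replace $C$ by $C_0\cup Q$, and make the cores of $C_1\setminus Q$ trivial parts. The number of parts is unchanged.

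To bound the cost, let $f(Q)$ be the value of $\sigma$ on $Q$ together with the point $\mu(C_0)$ of weight $w(C_0)$. Then $\sigma(C_0\cup Q)=\sigma(C_0)+f(Q)$. By Lemma 1, moving $\mu(C_0)$ to $\nu$ changes $\sqrt f$ by at most $\varepsilon\sqrt{\sigma(C_0)}$. Changing the weight to $\omega$ changes the value by a factor of at most $1+\varepsilon$. Therefore
$$\sqrt{f(Q)}\le(1+\varepsilon)\sqrt{f(C_1)}+3\varepsilon\sqrt{\sigma(C_0)},$$
and so $\sigma(C_0\cup Q)\le(1+O(\varepsilon))\,\sigma(C)$.

At the end, every core outside $U'$ is a trivial part. Deleting these parts proves the lemma. ∎

*Proof of Theorem 11.* Draw $R'$ from Lemma 12. The family consists of $d(\cdot,T^*)$ and all functions $d(\cdot,T)$ where $T=(U\setminus Out)\cup In$, $|In|,|Out|\le p$, and $In$ consists of $t$-averages of $\bar P$. Here $L=O(pt\log n)$ suffices. Apply Lemma 14 with $N=M\varepsilon^{-O(1)}\log n$. Then $k'\le p+|U'|\le N^{O(t)}$. We may assume that $n$ exceeds a constant depending on $\varepsilon$, since smaller instances can be solved exactly.

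Suppose first that $m>\sqrt{\log n}$. Then $N\le m^4$, so $k'\le m^{O(t)}$. For a suitable $\gamma=\Omega(\varepsilon^2)$ we get $(k')^\gamma\le m$. Run the given algorithm on $R'\cup U'$ with budget $k'$. Replace each center by the best $t$-average of its cluster, add $U\setminus U'$, and snap. The resulting set $T$ has at most $k$ centers. By Lemmas 13, 14 and 2(a),
$$\mathrm{cost}(P',T)\le(1+O(\varepsilon))\,\alpha\,\mathrm{cost}(P',T^*).$$
By Lemma 5(iii), $d(\cdot,T)$ belongs to the family. Applying Lemma 12 to both $T$ and $T^*$ gives (1).

Suppose now that $m\le\sqrt{\log n}$. Apply the same argument to an optimal solution of $R'\cup U'$ with $k'$ centers. It shows that (1) holds for a snapped set $(U\setminus Out)\cup In$ in which $Out\subseteq U'$, the set $In$ consists of $t$-averages of $R'\cup U'$, and both have size at most $p$. For fixed $\varepsilon$, the number of such sets is
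$$N^{O(t^2p)}=\exp\!\big(O_\varepsilon(\sqrt{\log n}\,\log\log n)\big),$$
so we can try them all in polynomial time. ∎
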